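# Large-scale Multiple Testing for High-dimensional Quantile Regression: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimators provide tests for one coefficient, or a fixed group, in sparse quantile regression. We determine how strong signals must be when all $p$ coefficients are tested with control of the false discovery rate (FDR). The model has $s$ nonzero coefficients, a well-conditioned sub-Gaussian design, and heteroscedastic errors with Lipschitz conditional densities. The inverse Hessian may be dense.

Put $\lambda=\sqrt{\log p/n}$ and $r=\sqrt s\,\lambda$. FDR control is compatible with discovering most of any $t$ coefficients of size $\mu$ if and only if $\mu$ is at least of order $\lambda+r^{5/3}t^{-1/2}$. In polynomial time we attain $\lambda+\min\{r^{5/3}t^{-1/6},rt^{-1/2}\}$, using a Hessian bandwidth that grows with $t$. Under the partite planted clique conjecture, this second rate is optimal up to $n^{o(1)}$ whenever it is below $s^{-1/2}$, which covers every $t$ if $s\le n^{5/8}$. A matching low-degree bound needs no such restriction.

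Consequently, where $t_*$ signals of the ideal size $\lambda$ suffice statistically, efficient procedures need about $\min(t_*^3,s)$ of them. The gap opens at $s\approx n^{2/5}$, where mean regression has no barrier.

**Keywords:** High-dimensional quantile regression, false discovery rate, debiased method, minimax lower bound, planted clique

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) restricts one conditional quantile and lets the rest of the conditional distribution vary with the covariates. For sparse estimation this freedom does not affect the rate. The $\ell_1$-penalized estimator (Belloni and Chernozhukov, 2011) and its convolution-smoothed version (Tan et al., 2022) both converge as fast as the Lasso.

Inference is more delicate, because the Hessian involves the conditional error density. Orthogonal or debiased procedures were developed by Zhao et al. (2014), Bradic and Kolar (2017), Belloni et al. (2019), Giessing and Wang (2023) and Sun and Xia (2025). Jacobson et al. (2026) test linear hypotheses under a minimum signal condition on the nuisance coefficients.

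Our starting point is Yan, Wang and Zhang (2023), who debias the smoothed estimator with an approximate inverse of its kernel Hessian. They sought tests that allow heteroscedasticity, are computationally efficient, and have power uniformly over sparse vectors. Their simultaneous test covers a group of fixed size, with $s\lesssim\sqrt{\log(p\vee n)}$ and a sparse inverse Hessian. They leave large-scale multiple testing and FDR control open.

More is known for mean regression. Javanmard and Javadi (2019) control the FDR when $s=o(\sqrt n/\log^2p)$. Cai and Guo (2017) show that the error $s\log p/n$ of the debiased Lasso is unavoidable when the design covariance is unknown. Xie and Huang (2026) give low-degree bounds, and a reduction from sparse canonical correlation analysis, for testing a linear functional. Their barrier also comes from the unknown covariance. To our knowledge, neither the statistical nor the computational limit of FDR control in quantile regression has been identified in the literature.

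We find that both limits depend on the number $t$ of signals to be discovered. They are

$$
\mu_{\rm stat}(t)=\lambda+\frac{r^{5/3}}{t^{1/2}},\qquad
\mu_{\rm poly}(t)=\lambda+\min\Big\{\frac{r^{5/3}}{t^{1/6}},\frac{r}{t^{1/2}}\Big\}.
\tag{1}
$$

Our contributions are the following.

1. We construct two rules that control the FDR over the whole sparse model, with no minimum signal condition and no sparsity of the inverse Hessian. One has power at $\mu_{\rm stat}(t)$. The other runs in polynomial time and has power at $\mu_{\rm poly}(t)$. Neither needs to know $t$.

2. We prove that $\mu_{\rm stat}(t)$ is optimal up to a constant, even if the covariates are known to be independent standard normal variables. The obstruction is therefore heteroscedasticity itself.

3. We give a planted clique reduction that matches $\mu_{\rm poly}(t)$. The main difficulty is that the conditional quantile of its output must be linear at every covariate value, although the reduction does not know the regression vector. We meet this constraint by realizing differential operators as signed mixtures placed in the two tails of the response.

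Section 2 sets up the problem and the procedures. Section 3 states the results and Section 4 discusses their limits. All proofs are in Appendix A.

**Notation:** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\langle\mathbf A,\mathbf B\rangle={\rm tr}(\mathbf A^\top\mathbf B)$. For a vector $v$, $|v|_{(t)}$ is its $t$-th largest absolute entry and $\|v\|_{[t]}$ is the average of its $t$ largest absolute entries. The latter is a norm, is nonincreasing in $t$, and satisfies

$$
|v|_{(t)}\le\|v\|_{[t]}\le t^{-1/2}\max_{|G|=t}\|v_G\|_2 .
$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n,p,s,t$.

## 2. Background and problem setup

### 2.1 Sparse quantile regression: the multiple testing problem

Fix $\tau\in(0,1)$. We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ with

$$
y=x^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau,\qquad\|\beta^*\|_0\le s. \tag{2}
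$$

Let $\mathcal P(s)$ be the class of such laws that satisfy Assumptions 1 and 2 of Section 3. A rule returns a set $\mathcal R$ of rejected hypotheses $H_{0,j}:\beta_j^*=0$. Its two errors are

$$
{\rm FDR}(\mathcal R)=\sup_{P\in\mathcal P(s)}\mathbb E\frac{|\{j\in\mathcal R:\beta_j^*=0\}|}{|\mathcal R|\vee1},
\qquad
{\rm Miss}(\mathcal R;t,\mu)=\sup_{P,G}\mathbb E\frac{|G\setminus\mathcal R|}{t}.
$$

The second supremum is over $P\in\mathcal P(s)$ and sets $G$ of size $t$ with $\min_{j\in G}|\beta_j^*|\ge\mu$. The other nonzero coefficients may be arbitrarily weak. Rejecting nothing gives ${\rm FDR}+{\rm Miss}=1$.

### 2.2 Debiasing with a kernel Hessian

Let $K$ be a bounded probability density with a finite first absolute moment, and put $K_h(u)=K(u/h)/h$. Given a pilot estimator $\hat\beta$, write $\delta=\hat\beta-\beta^*$ and $\hat\varepsilon_i=y_i-x_i^\top\hat\beta$. For observations independent of the pilot, define

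$$
\mathbf H_i=K_h(\hat\varepsilon_i)x_ix_i^\top,\qquad \bar{\mathbf H}=\mathbb E(\mathbf H_i\mid\hat\beta).
$$

Let $\hat\psi$ be an average of the scores $x_i(\tau-\mathbb I\{\hat\varepsilon_i\le0\})$, with conditional mean $\bar\psi$. For any matrix $\hat{\mathbf W}$, the estimator $\tilde\beta=\hat\beta+\hat{\mathbf W}\hat\psi$ satisfies

$$
\tilde\beta-\beta^*=(\mathbf I-\hat{\mathbf W}\bar{\mathbf H})\delta+\hat{\mathbf W}(\bar\psi+\bar{\mathbf H}\delta)+\hat{\mathbf W}(\hat\psi-\bar\psi). \tag{3}
$$

The middle term is the smoothing error. If $\|\hat{\mathbf W}\|_{\rm op}$ is bounded, this term has Euclidean norm $O(rh)$, so it cannot be large in many coordinates. A rule that makes many discoveries can thus afford a larger bandwidth, which reduces the first term. Because that bandwidth is large, we smooth only the Hessian and leave the score unsmoothed.

### 2.3 The estimators and the rejection rule

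The CLIME program used by Yan et al. (2023) does not constrain the operator norm. We replace it with an approachability scheme (Blackwell, 1956) driven by an exponential potential (Cesa-Bianchi and Lugosi, 2006). For a full singular value decomposition $\mathbf D=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, put ${\rm pol}(\mathbf D)=\mathbf U\mathbf V^\top$. The constant $M$ below is that of Assumptions 1 and 2.

> **Algorithm 1.** Debiasing with a bounded approximate inverse
>
> **Input:** Three folds of size $n_1=\lfloor n/3\rfloor$, a bandwidth $h$, and a finite set $\mathcal D=-\mathcal D$ of matrices $uv^\top$ with $u,v$ unit vectors.
>
> 1. On fold 1, minimize the average check loss plus $C_0\lambda\|\beta\|_1$, where $C_0$ is a sufficiently large constant. Keep the $s$ entries of largest magnitude and call the result $\hat\beta$.
> 2. Put $L=\log(p^3|\mathcal D|)$, $\eta=\sqrt{hL/n_1}$ and $\mathbf A_0=0$. For the observations $i=1,\dots,n_1$ of fold 2, compute
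> $$\mathbf D_i=\sum_{\mathbf D\in\mathcal D}e^{\eta\langle\mathbf D,\mathbf A_{i-1}\rangle}\mathbf D,\qquad \mathbf W_i=2M^2{\rm pol}(\mathbf D_i),\qquad \mathbf A_i=\mathbf A_{i-1}+\mathbf I-\mathbf W_i\mathbf H_i .$$
> Set $\hat{\mathbf W}=n_1^{-1}\sum_i\mathbf W_i$.
> 3. Compute $\hat\psi$ on fold 3.
>
> **Output:** $\tilde\beta=\hat\beta+\hat{\mathbf W}\hat\psi$.

We use two sets of matrices. The first is $\mathcal D_1=\{\pm e_je_k^\top\}$. For the second, take a symmetric $1/4$-net of the unit sphere on each set of $2s$ coordinates, and let $\mathcal D_s$ consist of all $uv^\top$ with $u,v$ in the union of these nets. The nets can be chosen so that $\log|\mathcal D_s|\lesssim s\log p$.

Let $h_t=h_0(tr^2)^{1/3}$ for a small constant $h_0$. The estimator $\tilde\beta^{\rm stat}$ is the output of Algorithm 1 with $(h_1,\mathcal D_s)$.

For $t\le s$, let $\tilde\beta^{(t)}$ be the output with $(h_t,\mathcal D_1)$ if $tr^2\le1$, and let $\tilde\beta^{(t)}=\hat\beta$ otherwise. Define

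$$
\tilde\beta^{\rm poly}\in\arg\min_b\ \max_{t\le s}\ \|b-\tilde\beta^{(t)}\|_{[t]}\big/\mu_{\rm poly}(t). \tag{4}
$$

This is a linear program of polynomial size, so $\tilde\beta^{\rm poly}$ is computable in polynomial time. Throughout we use the customary real-number model, with exact matrix decompositions and Gaussian sampling. Ma and Wu (2015) discuss discretization.

For either pair $(\tilde\beta,\mu)$ and a level $\alpha\in(0,1/2]$, we use a step-up rule in the manner of Benjamini and Hochberg (1995):

$$
\hat k=\max\{k:|\tilde\beta|_{(k)}>C_1\mu(\lceil\alpha k\rceil)\},\qquad
\mathcal R=\{j:|\tilde\beta_j|>C_1\mu(\lceil\alpha\hat k\rceil)\}. \tag{5}
$$

Here $C_1$ is the constant of Theorem 2. If no such $k$ exists, $\mathcal R$ is empty.

## 3. Statistical analysis

### 3.1 The approximate inverse

**Assumption 1** *For almost every $x$, the conditional density $f(\cdot\mid x)$ of $\varepsilon$ is bounded by $M$, is $M$-Lipschitz, and satisfies $f(0\mid x)\ge1/M$.*

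**Assumption 2** *For every unit vector $u$, $\mathbb E(x^\top u)^2\ge1/M$ and $\mathbb E\exp\{(x^\top u)^2/M^2\}\le2$.*

**Assumption 3** *For a fixed $c_*\in(0,1/2)$, we have $p\ge n$, $2\le s\le p^{1/2-c_*}$ and $s\log p\le n^{1-c_*}$.*

Assumptions 1 and 2 are the density and moment conditions of Yan et al. (2023). Their sparsity and matrix $\ell_1$-norm conditions on inverse matrices are not imposed. All results below are under Assumptions 1–3 and for sufficiently large $n$. The lower bounds take $M$ larger than a constant depending only on $\tau$.

Lemma 1 in the appendix records the standard fact that $\|\delta\|_2\le Cr$ with probability at least $1-1/p$.

**Theorem 1** *Let $h_1\le h\le h_0$ and $\mathcal D\in\{\mathcal D_1,\mathcal D_s\}$. Condition on a first fold for which $\|\delta\|_2\le Cr$. Then $\|\hat{\mathbf W}\|_{\rm op}\le2M^2$ and, with probability at least $1-2p^{-3}$,*

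$$
\max_{\mathbf D\in\mathcal D}\langle\mathbf D,\mathbf I-\hat{\mathbf W}\bar{\mathbf H}\rangle\lesssim\sqrt{\frac{L}{nh}}.
$$

### 3.2 Error bounds and false discovery control

**Theorem 2** *Let $(\tilde\beta,\mu)$ be $(\tilde\beta^{\rm stat},\mu_{\rm stat})$ or $(\tilde\beta^{\rm poly},\mu_{\rm poly})$. There is a constant $C_1$ such that, for every $P\in\mathcal P(s)$, with probability at least $1-2/p$,*

$$
\|\tilde\beta-\beta^*\|_{[t]}\le C_1\mu(t)\qquad\text{for all }1\le t\le p.
$$

**Theorem 3** *For either pair, the rule (5) satisfies*

$$
{\rm FDR}(\mathcal R)\le\alpha+2/p,\qquad
\max_{t\le s}\,{\rm Miss}\big(\mathcal R;t,3C_1\alpha^{-1/2}\mu(t)\big)\le\alpha+2/p .
$$

The proof gives more: the realized false discovery proportion is at most $\alpha$ with probability at least $1-2/p$. No condition on the dependence between coordinates is needed.

### 3.3 The statistical limit

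**Theorem 4** *There is $c>0$ such that, for $1\le t\le s/2$ and every rule,*

$$
{\rm FDR}(\mathcal R)+{\rm Miss}\big(\mathcal R;t,c\,\mu_{\rm stat}(t)\big)\ge1-o(1).
$$

*This remains true if $\mathcal P(s)$ is restricted to laws with $x\sim N(0,\mathbf I)$.*

Theorems 3 and 4 show that $\mu_{\rm stat}$ is the minimax signal strength, including its logarithmic factors. As in Robins et al. (2009) and Cai and Guo (2017), the proof hides a signal in the product of two undetectable perturbations. Here one perturbs the regression vector and the other perturbs the error density near the quantile.

### 3.4 The computational limit

Consider a graph whose vertices are divided into $\kappa$ known parts of size $B$. Under the null hypothesis, edges are present independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each part, and the chosen vertices are made into a clique. We use the following form of the $k$-partite planted clique conjecture of Brennan and Bresler (2020).

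**Conjecture 1** *Fix $\vartheta>0$. Along any sequence with $\kappa\to\infty$ and $\kappa^{1+\vartheta}\le B\le\kappa^2$, the two error probabilities of a randomized polynomial-time test sum to at least $1-o(1)$.*

**Theorem 5** *Assume Conjecture 1 and $p\le n^{O(1)}$. For every fixed $\epsilon>0$, every $1\le t\le s/2$ and every randomized polynomial-time rule,*

$$
{\rm FDR}(\mathcal R)+{\rm Miss}\Big(\mathcal R;t,n^{-\epsilon}\min\{\mu_{\rm poly}(t),s^{-1/2}\}\Big)\ge1-o(1).
$$

If $s\le n^{5/8}$, then $\mu_{\rm poly}(t)\lesssim s^{-1/2}\log n$, so the minimum can be replaced by $\mu_{\rm poly}(t)$.

The next result has no such cap and uses no conjecture. It concerns statistics of low samplewise degree (Brennan et al., 2021). These include low-degree polynomials in the data and U-statistics of low order with arbitrary kernels.

**Theorem 6** *Let $p\le n^{O(1)}$ and $1\le t\le s/2$, and fix $\epsilon\in(0,1)$. There are a law $P_0\in\mathcal P(s)$ with $\beta^*=0$ and a prior on laws in $\mathcal P(s)$, each having $t$ coefficients of magnitude at least $n^{-\epsilon}\mu_{\rm poly}(t)$, such that*

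$$
|\mathbb E_{\rm prior}\,g-\mathbb E_0\,g|\le o(1)\sqrt{{\rm Var}_0(g)}.
$$

*The bound is uniform over all sums $g$ of $P_0$-square-integrable functions of at most $n^{\epsilon/2}$ observations each. All these laws have $x\sim N(0,\mathbf I)$.*

### 3.5 Signals of the ideal size

Put $t_*=sr^{4/3}$. Then (1) becomes

$$
\frac{\mu_{\rm stat}(t)}{\lambda}=1+\Big(\frac{t_*}{t}\Big)^{1/2},\qquad
\frac{\mu_{\rm poly}(t)}{\lambda}=1+\min\Big\{\Big(\frac{t_*^3}{t}\Big)^{1/6},\Big(\frac st\Big)^{1/2}\Big\}.
$$

The cap in Theorem 5 is irrelevant for signals of order $\lambda$, because $s^{-1/2}/\lambda=1/r\ge n^{c_*/2}$. Theorems 3–5 therefore give the following classification.

**Corollary 1** *Let $p\le n^{O(1)}$, $s\asymp n^\sigma$ and $t\asymp n^\xi$ with $0\le\xi<\sigma$. For a sufficiently large constant $C$, discovering most of $t$ signals of size $C\lambda$ with FDR control is:*

| Range | Status |
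|---|---|
| $\xi<(5\sigma-2)/3$ | impossible |
| $(5\sigma-2)/3<\xi<5\sigma-2$ | possible, but not in polynomial time under Conjecture 1 |
| $\xi>5\sigma-2$ | possible in polynomial time |

**Remark 1** When $s=n^{0.45}$, about $n^{1/12}$ signals are needed statistically and about $n^{1/4}$ computationally. In the Gaussian linear model at this sparsity, thresholding the debiased Lasso finds even a single signal of size $C\lambda$ (Javanmard and Montanari, 2014). The gap in this range cannot be inherited from mean regression.

## 4. Discussion

The cost of heteroscedasticity in multiple testing is shared among the discoveries. With unlimited computation it falls as $t^{-1/2}$. In polynomial time it falls only as $t^{-1/6}$, until the penalized estimator without debiasing becomes optimal.

The results have three limits. First, they concern rates: the thresholds in (5) depend on $s$ and the model constants, and we have not studied their numerical calibration. Second, when $\mu_{\rm poly}(t)$ exceeds $s^{-1/2}$ by a power of $n$, its optimality rests on the low-degree evidence of Theorem 6 and not on a reduction. Third, the hard instances in Theorem 5 have second-moment matrix $\mathbf I+o(1)$ in operator norm, whereas Theorems 4 and 6 use exactly standard normal covariates.

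## Appendix A. Proof of Main Results

The first lemma is essentially due to Belloni and Chernozhukov (2011). We include a proof under our assumptions.

**Lemma 1** *With probability at least $1-1/p$, $\|\delta\|_2\le Cr$. Always, $\|\delta\|_0\le2s$.*

**Proof.** Let $\hat Q(d)$ be the average check loss at $\beta^*+d$ minus that at $\beta^*$, and let $Q=\mathbb E\hat Q$. By Assumptions 1 and 2, for $\|d\|_2\le c$,

$$
Q(d)=\mathbb E\int_0^{x^\top d}\{\mathbb P(\varepsilon\le u\mid x)-\tau\}\,du\ge\frac{\|d\|_2^2}{2M^2}-C\|d\|_2^3\ge c\|d\|_2^2 .
$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $R,v>0$ and independent random signs $\sigma_i$,

$$
\mathbb E\exp\Big(vn_1\sup_{\|d\|_1\le R}|\hat Q-Q|\Big)\le\mathbb E\exp\Big(4vR\Big\|\sum_i\sigma_ix_i\Big\|_\infty\Big)\le2p\,e^{Cn_1v^2R^2}.
$$

For $C_0$ large, the supremum is therefore at most $C_0\lambda R/4$ with probability at least $1-1/p$.

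Take $R=4\sqrt s\rho$, where $\rho=Ar$ and $A$ is a large constant. On the convex set $\{\|d\|_2\le\rho,\ \|d\|_1\le R\}$, the penalized objective exceeds its value at $d=0$ by at least

$$
c\|d\|_2^2+C_0\lambda\big(\|d\|_1-3\sqrt s\rho\big).
$$

This is positive when $\|d\|_1=R$, and also when $\|d\|_2=\rho$ if $A>3C_0/c$. By convexity every minimizer lies inside the set. Keeping the $s$ largest entries at most doubles the Euclidean error. ∎

**Proof of Theorem 1.** The bound on $\|\hat{\mathbf W}\|_{\rm op}$ holds by construction.

Let $\mathbf J=\mathbb E f(0\mid x)xx^\top\succeq M^{-2}\mathbf I$. The quantity

$$
\mathbb E\{K_h(\hat\varepsilon)\mid x\}=\int K(v)f(x^\top\delta+hv\mid x)\,dv
$$

differs from $f(0\mid x)$ by at most $C(h+|x^\top\delta|)$. Since $r\le h_1$ for large $n$,

$$
\|\bar{\mathbf H}-\mathbf J\|_{\rm op}\le Ch. \tag{A.1}
$$

Choose $h_0$ small enough that $\bar{\mathbf H}\succeq(2M^2)^{-1}\mathbf I$. If $\mathbf D_i=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, then

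$$
\langle\mathbf D_i,\mathbf I-\mathbf W_i\bar{\mathbf H}\rangle={\rm tr}\,\mathbf D_i-2M^2\,{\rm tr}(\mathbf V\boldsymbol\Sigma\mathbf V^\top\bar{\mathbf H})\le{\rm tr}\,\mathbf D_i-\|\mathbf D_i\|_*\le0. \tag{A.2}
$$

For $\mathbf D=uv^\top$, put

$$
X_i(\mathbf D)=\langle\mathbf D,\mathbf I-\mathbf W_i\mathbf H_i\rangle=u^\top v-K_h(\hat\varepsilon_i)(u^\top\mathbf W_ix_i)(x_i^\top v).
$$

Let $\mathbb E_i$ denote expectation given the observations before $i$, which determine $\mathbf W_i$. We have $\mathbb E\{K_h(\hat\varepsilon)^j\mid x\}\le M(C/h)^{j-1}$. Assumption 2 then gives $\mathbb E_i|X_i|^j\le j!\,C^jh^{1-j}$ for $j\ge2$.

Also $\eta/h\lesssim r/\sqrt{h_1}\to0$. Summing the exponential series yields

$$
\mathbb E_ie^{\eta X_i}\le1+\eta\mathbb E_iX_i+C\eta^2/h,\qquad
\mathbb E_ie^{-\eta(X_i-\mathbb E_iX_i)}\le e^{C\eta^2/h}.
$$

Multiply the first inequality by $e^{\eta\langle\mathbf D,\mathbf A_{i-1}\rangle}$ and sum over $\mathcal D$. The linear term is nonpositive by (A.2). Iterating over $i$ shows that each of

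$$
\sum_{\mathbf D}e^{\eta\sum_iX_i(\mathbf D)},\qquad\sum_{\mathbf D}e^{-\eta\sum_i\{X_i(\mathbf D)-\mathbb E_iX_i(\mathbf D)\}}
$$

has expectation at most $|\mathcal D|e^{Cn_1\eta^2/h}=|\mathcal D|e^{CL}$.

By Markov's inequality, with probability at least $1-2p^{-3}$ all exponents in both sums are at most $(C+1)L$. Adding the two exponents for a given $\mathbf D$ gives

$$
\eta n_1\langle\mathbf D,\mathbf I-\hat{\mathbf W}\bar{\mathbf H}\rangle=\eta\sum_i\mathbb E_iX_i(\mathbf D)\lesssim L,
$$

which is the claim. ∎

**Proof of Theorem 2.** Work on the event of Lemma 1. The Lipschitz condition gives $\|\bar\psi+\mathbf J\delta\|_2\le C\|\delta\|_2^2$. With (A.1), the middle term of (3) has Euclidean norm at most $Crh$.

Given folds 1 and 2, each coordinate of the last term of (3) is an average of independent centered variables with bounded sub-Gaussian norm. That term therefore has maximum norm at most $C\lambda$ with probability at least $1-p^{-3}$. A union bound over at most $s$ bandwidths, including the events of Theorem 1 and Lemma 1, leaves total failure probability at most $2/p$.

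With $\mathcal D_s$, Theorem 1 and the net property bound the operator norm of every $2s\times2s$ submatrix of $\mathbf I-\hat{\mathbf W}\bar{\mathbf H}$ by $Cr/\sqrt h$. Hence, for $t\le s$,

$$
\|\tilde\beta^{\rm stat}-\beta^*\|_{[t]}\lesssim\lambda+\frac{r^2h_1^{-1/2}+rh_1}{\sqrt t}\asymp\mu_{\rm stat}(t).
$$

With $\mathcal D_1$, the first term of (3) has maximum norm at most $C\lambda h^{-1/2}\|\delta\|_1\lesssim r^2h^{-1/2}$. Hence, if $tr^2\le1$,

$$
\|\tilde\beta^{(t)}-\beta^*\|_{[t]}\lesssim\lambda+\frac{r^2}{\sqrt{h_t}}+\frac{rh_t}{\sqrt t}\asymp\mu_{\rm poly}(t).
$$

If $tr^2>1$, the same bound follows from $\|\delta\|_{[t]}\le Cr/\sqrt t$. The objective in (4) is thus bounded by a constant at $b=\beta^*$. The triangle inequality gives the claim for $\tilde\beta^{\rm poly}$ and $t\le s$.

For $t>s$, use $\|\cdot\|_{[t]}\le\|\cdot\|_{[s]}$ and $\mu(s)\le2\lambda\le2\mu(t)$. ∎

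**Proof of Theorem 3.** On the event of Theorem 2, for every $l$, at most $l-1$ coordinates have error exceeding $C_1\mu(l)$. If $\mathcal R$ is nonempty, it has at least $\hat k$ elements and at most $\lceil\alpha\hat k\rceil-1<\alpha\hat k$ false ones. This proves the FDR bound.

Let $G$ have size $t$, with coefficients of magnitude at least $3C_1\alpha^{-1/2}\mu(t)$. Put $k=\lceil t/2\rceil$ and $l=\lceil\alpha k\rceil$. Since $\sqrt u\,\mu(u)$ is nondecreasing in $u$, we have $\mu(l)\le\sqrt{2/\alpha}\,\mu(t)$. Every coefficient in $G$ therefore exceeds $2C_1\mu(l)$ in magnitude.

All but at most $l-1<\alpha t$ indices in $G$ then satisfy $|\tilde\beta_j|>C_1\mu(l)$. There are at least $k$ such indices, so $\hat k\ge k$. Since $\mu$ is nonincreasing, all of them are rejected. ∎

The lower bounds use one observation. Suppose $P_0$ has $\beta^*=0$ and $P_1$ has $t$ coefficients of magnitude at least $\mu$. Then

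$$
{\rm FDR}(\mathcal R)+{\rm Miss}(\mathcal R;t,\mu)\ge P_0^n(\mathcal R\ne\emptyset)+P_1^n(\mathcal R=\emptyset). \tag{A.3}
$$

The same holds after averaging over $P_1$.

From now on put $k=\lfloor s/2\rfloor$ and

$$
h_*=\min(1,ts/n)^{1/3},\qquad\mu_0=h_*\sqrt{s/(nt)}.
$$

Note that $h_*\ge\sqrt{s/n}$. If $p\le n^{O(1)}$, then

$$
\mu_{\rm poly}(t)\lesssim\max(n^{-1/2},\mu_0)\log n. \tag{A.4}
$$

For disjoint coordinate sets $T$ and $S$ of sizes $t$ and $k$, write

$$
U=t^{-1/2}\sum_{j\in T}x_j,\qquad V=k^{-1/2}\sum_{j\in S}x_j,\qquad \mathcal E=\{|U|\vee|V|\le\log n\}.
$$

Finally, let $c_0=\min(\tau,1-\tau)/2$.

**Proof of Theorem 4.**

*Step 1: a family of exact quantile models.* Let $f_0$ equal $c_0$ on $[-1,1]$. Continue it with exponential tails so that it is a continuous density with $\tau$-quantile zero. Both tail rates are at most one, so $\log f_0$ is 1-Lipschitz. Let $F_0$ be its distribution function. Under $P_0$, let $x\sim N(0,\mathbf I)$ and $y\sim f_0$ be independent.

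Fix a smooth function $\Psi$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Take $a,h>0$ with $h\log n\to0$ and $a\log n/h\to0$. Define

$$
A=hU\,{\rm sgn}(V),\qquad h_x=h(1+|U|),\qquad \theta=\sqrt{2/\pi}\;ah/c_0,\qquad q=aV-\theta U .
$$

Under $P_{T,S}$, let $x\sim N(0,\mathbf I)$. On $\mathcal E$, give $y$ the conditional distribution function

$$
F_0(y)+Ay\Psi(y/h_x)-(c_0+A)q\Psi(y). \tag{A.5}
$$

Off $\mathcal E$, use $F_0(y-q)$.

Put $\phi(y)=\{y\Psi(y)\}'$. The derivative of (A.5) is $f_0+c_0D$, where

$$
c_0D=A\phi(y/h_x)-(c_0+A)q\Psi'(y).
$$

On $\mathcal E$, this perturbation is supported in $[-1,1]$ and is uniformly $o(1)$. Its Lipschitz constant is bounded because $|A|\le h_x$. Moreover $|q|\le h/2$, so the value of (A.5) at $y=q$ is

$$
\tau+c_0q+Aq-(c_0+A)q=\tau .
$$

Thus $P_{T,S}\in\mathcal P(s)$ with $x^\top\beta^*=q$. Since $k\ge t$, it has at least $t$ coefficients of magnitude $\max(\theta/\sqrt t,a/\sqrt k)$.

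*Step 2: inner products.* Norms and inner products are in $L^2(P_0)$. Define $D$ by the formula above for all $x$, and let $\ell=dP_{T,S}/dP_0$. On $\mathcal E$ we have $\ell-1=D$, and off $\mathcal E$ we have $\ell\le e^{|q|}$. By Cauchy–Schwarz, $\|\ell-1-D\|$ is smaller than every power of $1/n$.

The choice of $\theta$ gives

$$
(c_0+A)q=c_0aV+ahU\big(|V|-\sqrt{2/\pi}\big)-h\theta U^2{\rm sgn}(V).
$$

Hence $\mathbb E_0(D\mid U,y)=0$. Put $D_1=\mathbb E_0(D\mid V,y)$. Since $A\phi(y/h_x)$ is odd in $U$,

$$
\|D_1\|^2\lesssim a^2,\qquad\|D-D_1\|^2\lesssim\mathbb E(A^2h_x)+a^2h^2\lesssim h^3 .
$$

Take $T,T'$ in one block of $\lfloor p/2\rfloor$ coordinates and $S,S'$ in a disjoint block of the same size. Let $N_T=|T\cap T'|$ and $N_S=|S\cap S'|$.

For each $y$, expand $D$ in Hermite polynomials of $(U,V)$. The component of bidegree $(i,j)$ contributes its squared norm times $(N_T/t)^i(N_S/k)^j$ to $\langle D,D'\rangle$. The components with $j=0$ vanish, and those with $i=0$ sum to $D_1$. Therefore $\Delta=n\langle\ell-1,\ell'-1\rangle$ satisfies

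$$
|\Delta|\le Cn\Big(a^2\frac{N_S}{k}+h^3\frac{N_TN_S}{tk}\Big)+\frac1n. \tag{A.6}
$$

For independent uniform $S,S'$,

$$
\mathbb P(N_S\ge j)\le\binom kj\Big(\frac{k}{\lfloor p/2\rfloor}\Big)^j\le p^{-2c_*j}. \tag{A.7}
$$

*Step 3: the second moment.* Fix $T$, draw $S$ uniformly, and take $a^2=h^3=c_1r^2$. Assumption 3 ensures the conditions of Step 1. For a small constant $c_1$, (A.6) gives $|\Delta|\le c_*N_S\log p+1/n$.

The chi-squared divergence of the mixture of $P_{T,S}^n$ from $P_0^n$ is therefore

$$
\mathbb E(1+\Delta/n)^n-1\le e^{1/n}\,\mathbb Ep^{c_*N_S}-1\to0,
$$

by (A.7). Finally, $a/\sqrt k\asymp\lambda$ and $\theta/\sqrt t\asymp r^{5/3}/\sqrt t$. Apply (A.3). ∎

**Proof of Theorem 5.** We may argue along subsequences. If $\mu_0\le n^{-1/2}$, the claim follows from (A.4) and Theorem 4. So assume $\mu_0>n^{-1/2}$. Since $\mu_0\le(s/n)^{5/6}$, this forces $s\ge n^{2/5}$.

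Put $\mu_1=\min(\mu_0,s^{-1/2})$ and $\varpi=\min(1,s^2/n)$. Then

$$
\mu_1\sqrt s\le\varpi^{3/2}. \tag{A.8}
$$

This is immediate if $s^2\ge n$. Otherwise it follows from $(s/n)^{5/6}\sqrt s\le s^3/n^{3/2}$, which is equivalent to $s\ge n^{2/5}$.

Fix $0<\vartheta<\min(\epsilon/13,c_*,1/5)$ and set

$$
\omega=n^{-\vartheta},\qquad h=\omega^4h_*,\qquad b_0=\omega^5h_*,\qquad a=\omega^7\mu_1\sqrt t/h_*\le\omega^7\sqrt{s/n}.
$$

We will map a graph with a planted clique to a sample whose conditional quantile is

$$
q=a(V-b_0U).
$$

The $t$ coefficients on $T$ have magnitude $ab_0/\sqrt t=\omega^{12}\mu_1$. By (A.4), this exceeds the signal size in the theorem.

*Step 1: a signed mixture of Gaussian laws.* Consider the law under which $U\sim N(g',1)$, $V\mid U\sim N(bU+g,1)$, and all directions orthogonal to $U$ and $V$ are independent standard normal. Its density relative to $N(0,\mathbf I)$ is

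$$
F(b,g,g')=\exp\{g'U-g'^2/2+(bU+g)V-(bU+g)^2/2\}.
$$

Write $F_*=F(b_0,0,0)$. Differentiation gives two identities:

$$
a\,\partial_gF(b_0,0,0)=qF_*,\qquad
\partial_b\partial_gF(0)=U(V^2-1)=\partial_g^2\partial_{g'}F(0). \tag{A.9}
$$

The second identity replaces a derivative in the slope $b$ by derivatives in the means. This matters because the graph can supply means that are hidden from the reduction itself.

Fix an integer $m\ge2/\vartheta$, and let $L_{-m},\dots,L_m$ be the Lagrange basis polynomials for the nodes $-m,\dots,m$. Write $[u]$ for a unit point mass at $u$. Define the signed measures

$$
d^j_\eta=\eta^{-j}\sum_lL_l^{(j)}(0)\,[l\eta],\qquad
d^{\rm rem}=\sum_l\Big\{L_l\Big(\frac{b_0}{\omega^2}\Big)-L_l(0)-\frac{b_0}{\omega^2}L_l'(0)\Big\}[l\omega^2].
$$

They integrate a polynomial $P$ of degree at most $2m$ to $P^{(j)}(0)$ and $P(b_0)-P(0)-b_0P'(0)$, respectively. Their total variations are $O(\eta^{-j})$ and $O(b_0^2/\omega^4)$.

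On triples $(b,g,g')$, define

$$
\nu_1=a\,[0]\otimes d^1_{\eta_1}\otimes[0],\qquad
\nu_2=a\,d^{\rm rem}\otimes d^1_{\eta_2}\otimes[0],\qquad
\nu_3=ab_0\,[0]\otimes d^2_{\eta_3}\otimes d^1_{\eta_4},
$$

with steps

$$
\eta_1=a/\omega,\qquad\eta_2=a/b_0,\qquad\eta_3=\omega^2\sqrt\varpi,\qquad\eta_4=\omega^2\sqrt{\varpi t/s}.
$$

All four steps are at most $\omega^2$. Each $\nu_j$ has total signed mass zero. By (A.8), their total variations satisfy

$$
\|\nu_1\|\lesssim\omega,\qquad\|\nu_2\|\lesssim b_0^3/\omega^4\le\omega^{11},\qquad
\|\nu_3\|\lesssim\frac{ab_0}{\eta_3^2\eta_4}=\frac{\omega^6\mu_1\sqrt s}{\varpi^{3/2}}\le\omega^6 .
$$

Consequently,

$$
\int b^2\,d(|\nu_1|+|\nu_2|)\lesssim b_0^3,\qquad\int g^2\,d(|\nu_1|+|\nu_2|)\lesssim a^2/\omega. \tag{A.10}
$$

Let $\nu_j^\pm$ be the positive and negative parts of $\nu_j$. Both $g$ and $g'$ integrate to zero under $\nu_3$, by its action on polynomials, and under $|\nu_3|$, by symmetry. Hence $\nu_3^+$ and $\nu_3^-$ are each centered.

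For a polynomial $P(b,g,g')$ of total degree at most $2m$,

$$
\int P\,d(\nu_1+\nu_2+\nu_3)=a\,\partial_gP(b_0,0,0)+ab_0\big(\partial_g^2\partial_{g'}-\partial_b\partial_g\big)P(0).
$$

Apply this to the Taylor polynomial of $F$ of degree $2m$. The last term vanishes by (A.9).

On $\mathcal E$, $F$ is bounded by a constant on the complex polydisc of radius $(\log n)^{-2}$. By Cauchy's estimates, the Taylor remainder and its first derivatives are $O\{\omega^{2m}(\log n)^{4m+2}\}$ at arguments of size $O(\omega)$. Thus, with $\Lambda_\pm=\sum_j\int F\,d\nu_j^\pm$,

$$
|\Lambda_+-\Lambda_--qF_*|\le n^{-3},\qquad\Lambda_\pm=O(\omega)\qquad\text{on }\mathcal E. \tag{A.11}
$$

*Step 2: the target model.* Let $\chi$ be the trapezoid that equals one on $[-\tau+c_0,\,1-\tau-c_0]$ and falls linearly to zero at $-\tau-c_0$ and $1-\tau+c_0$. It is a Lipschitz density supported in $[-1,1]$. It equals one on $[-c_0,c_0]$ and has $\tau$-quantile zero.

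Let $\tilde P$ have the following density relative to the product of $N(0,\mathbf I)$ and Lebesgue measure:

$$
\pi_0\Big[\{\chi(y)-\chi(y/h)\}+\chi(y/h)F_*+\frac{\chi(y-2)}{\tau}\Lambda_++\frac{\chi(y+2)}{1-\tau}\Lambda_-\Big]. \tag{A.12}
$$

Here $\pi_0=1-o(1)$ normalizes the density. Every summand is nonnegative.

The marginal law of $x$ is a mixture of Gaussian laws with means of norm $o(1)$ and covariances $\mathbf I+o(1)$ in operator norm. It satisfies Assumption 2, and $\tilde P(\mathcal E^c)=o(1/n)$.

On $\mathcal E$, we have $|F_*-1|\lesssim b_0\log^2n=o(h)$ and $|q|=o(h)$. The conditional density of $y$ is therefore bounded, has a bounded Lipschitz constant, and is at least $1/2$ on $[-c_0,c_0]$. The integral of $\mathbb I\{y\le q\}-\tau$ against the bracket in (A.12) is exactly

$$
qF_*-\Lambda_++\Lambda_- .
$$

By (A.11), the conditional $\tau$-quantile is $q+O(n^{-3})$.

Define $P_1$ by keeping the marginal law of $x$ and changing the conditional law of $y$. On $\mathcal E$, translate it so that its $\tau$-quantile is exactly $q$. Off $\mathcal E$, use the density $\chi(y-q)$. Then

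$$
P_1\in\mathcal P(s),\qquad{\rm TV}(P_1^n,\tilde P^n)=o(1). \tag{A.13}
$$

Let $P_0$ make $x\sim N(0,\mathbf I)$ independent of $y$, where $y$ has its marginal law under $\tilde P$. Since $\nu_j^+$ and $\nu_j^-$ have equal mass, that marginal has $\tau$-quantile zero. Thus $P_0\in\mathcal P(s)$ with $\beta^*=0$.

We now regard (A.12) as a finite mixture of *classes*. Each class specifies a density for $y$, two numbers $(b,g)$, and a centered law for a latent pair $(\gamma,\gamma')$. Given the class and this pair, $x$ has relative density $F(b,g+\gamma,\gamma')$ and is independent of $y$. The classes are as follows.

- The first two summands of (A.12) have $(b,g)=(0,0)$ and $(b_0,0)$, with zero latent pair.
- Each atom of $\nu_1^\pm$ or $\nu_2^\pm$ is its own class, with zero latent pair.
- Each of $\nu_3^+$ and $\nu_3^-$ is one class, with $(b,g)=(0,0)$. Its latent pair follows the normalized measure on the last two coordinates.

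None of these specifications depends on the locations of $T$ and $S$.

*Step 3: Gaussian matrices from the graph.* Take $\kappa=t+3k$ parts of size $B=\lceil s/\omega\rceil$. Then $\kappa^{1+\vartheta/2}\le B\le\kappa^2$, and $n$ and $p$ are polynomial in $\kappa$.

Group the parts into vertex sets $\mathcal V_1,\mathcal V_2,\mathcal V_3,\mathcal V_4$, containing $t,k,k,k$ parts. The first two sets will index covariates. If there is a clique $\mathcal C$, condition on it and set $T=\mathcal C\cap\mathcal V_1$ and $S=\mathcal C\cap\mathcal V_2$.

We use two known devices (Ma and Wu, 2015; Brennan and Bresler, 2020).

First, let $\varphi$ and $\varphi_\omega$ be the $N(0,1)$ and $N(\omega,1)$ densities. Let $\varphi^+$ be $\varphi_\omega$ conditioned on $\{\varphi_\omega\le3\varphi/2\}$. The discarded mass is at most $e^{-c/\omega^2}$, so $\varphi^-=2\varphi-\varphi^+$ is a density. Replace each present edge by a draw from $\varphi^+$ and each absent edge by a draw from $\varphi^-$, using rejection sampling. Up to total variation $o(1)$, the results are independent unit-variance normal variables, with mean $\omega$ inside the clique and mean zero elsewhere.

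Let $\mathbf G_1$ be the resulting $\mathcal V_4\times\mathcal V_1$ matrix and $\mathbf G_2$ the $(\mathcal V_1\cup\mathcal V_3\cup\mathcal V_4)\times\mathcal V_2$ matrix. They use disjoint edges.

Second, let $\mathbf G$ be either matrix. Let $\boldsymbol\Xi$ be independent of it, with $n$ rows and $\|\boldsymbol\Xi\|_{\rm op}\le1$. With a fresh standard Gaussian matrix $\mathbf G'$, form

$$
\boldsymbol\Xi\mathbf G+(\mathbf I-\boldsymbol\Xi\boldsymbol\Xi^\top)^{1/2}\mathbf G'. \tag{A.14}
$$

Given $\boldsymbol\Xi$, its entries are independent unit-variance normal variables. Entry $(i,j)$ has mean $\omega\sum_{l\in\mathcal C}\Xi_{il}$ if $j\in\mathcal C$, and mean zero otherwise. Whenever the norm condition fails, the reduction replaces $\boldsymbol\Xi$ by zero.

*Step 4: the reduction.* Independently for $i\le n$, draw a class, with its numbers $(b_i,g_i)$, and a response $y_i$.

Assign the observations evenly to the $k$ parts of $\mathcal V_4$. For every vertex $l$ in the part assigned to $i$, draw an independent pair $(\Gamma_{il},\Gamma'_{il})$ from the latent law of the class of $i$. Set all other entries of the $n\times\mathcal V_4$ matrices $\boldsymbol\Gamma,\boldsymbol\Gamma'$ to zero.

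Apply (A.14) to $\mathbf G_1$ with $\boldsymbol\Xi_1=\boldsymbol\Gamma'/(\omega\sqrt t)$, and call the result $\mathbf X_1$. Then apply it to $\mathbf G_2$ with

$$
\boldsymbol\Xi_2=\frac1{\omega\sqrt k}\Big[\ \frac{{\rm diag}(b)\mathbf X_1}{\sqrt t}\ \Big|\ \frac{g\mathbf 1^\top}{k}\ \Big|\ \boldsymbol\Gamma\ \Big],
$$

whose blocks are indexed by $\mathcal V_1,\mathcal V_3,\mathcal V_4$. Call the result $\mathbf X_2$.

Output the responses and the design $[\mathbf X_1\ \mathbf X_2]$, padded with independent standard normal columns. This is possible because $(t+k)B\le p$ by Assumption 3.

Without a clique, the output has law $P_0^n$, up to the $o(1)$ error of Step 3.

With a clique, consider the ideal process that draws $\mathbf X_1$ and $\mathbf X_2$ with the means stated after (A.14), whether or not the norm conditions hold. Let $(\gamma_i,\gamma_i')$ be the pair at the unique clique vertex in the part assigned to $i$. Then $U_i$ has conditional mean $\gamma_i'$, and $V_i$ has conditional mean $b_iU_i+g_i+\gamma_i$. The pairs are independent across $i$ and follow the prescribed laws. The ideal output therefore has law exactly $\tilde P^n$.

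*Step 5: the norm conditions.* The actual and ideal processes can be coupled to agree unless a norm condition fails. It suffices to show that $\|\boldsymbol\Xi_1\|_{\rm op}$ and $\|\boldsymbol\Xi_2\|_{\rm op}$ tend to zero in probability in the ideal process.

Given the classes, $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$ are block diagonal. Each has $k$ blocks of size at most $\lceil n/k\rceil\times B$, with independent centered entries bounded by $m\eta_3$ and $m\eta_4$, respectively.

An $N\times B$ matrix with independent centered entries bounded by $\eta$ has norm at most $C\eta(\sqrt N+\sqrt B)$ with probability at least $1-2e^{-B}$ (Vershynin, 2018, Theorem 4.4.5). Since $n/k+B\lesssim s/(\omega\varpi)$, with probability tending to one,

$$
\|\boldsymbol\Gamma'\|_{\rm op}^2\lesssim\omega^3t,\qquad\|\boldsymbol\Gamma\|_{\rm op}^2\lesssim\omega^3s .
$$

This handles $\boldsymbol\Xi_1$ and the third block of $\boldsymbol\Xi_2$.

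By (A.10) and (A.12),

$$
\mathbb E\|g\|_2^2\lesssim na^2/\omega\le\omega^{13}s,\qquad
\mathbb E\|b\|_2^2\lesssim n(hb_0^2+b_0^3)\lesssim\omega^{14}ts .
$$

The second block of $\boldsymbol\Xi_2$ has squared norm $B\|g\|_2^2/(\omega^2k^2)=O_{\mathbb P}(\omega^{10})$.

For the first block, condition on the classes and latent pairs. Then $\mathbf X_1$ is a standard Gaussian matrix plus $\gamma'\mathbf 1_T^\top/\sqrt t$, with $\|\gamma'\|_\infty\le1$. Chevet's inequality (Vershynin, 2018, Section 8.7) gives

$$
\mathbb E\|{\rm diag}(b)\mathbf X_1\|_{\rm op}\lesssim\|b\|_2+\|b\|_\infty\sqrt{tB}.
$$

Since $\|b\|_\infty\le m\omega^2$, we obtain $\|{\rm diag}(b)\mathbf X_1\|_{\rm op}^2=O_{\mathbb P}(\omega^3ts)$. The first block thus has squared norm $O_{\mathbb P}(\omega)$.

*Conclusion.* Up to total variation $o(1)$, this polynomial-time map sends the null graph to $P_0^n$. By (A.13), it sends the planted graph to a mixture of laws $P_1^n$ with $P_1\in\mathcal P(s)$.

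Run the given rule on the output and declare a clique if $\mathcal R\neq\emptyset$. By (A.3), the two error probabilities of this test sum to at most ${\rm FDR}+{\rm Miss}+o(1)$. Conjecture 1 completes the proof. ∎

**Proof of Theorem 6.** Use the family $P_{T,S}$ from the proof of Theorem 4. Draw $T$ and $S$ independently and uniformly in their blocks, and take

$$
a=n^{-\epsilon/2}\sqrt{s/n},\qquad h=n^{-\epsilon/3}h_* .
$$

The conditions of Step 1 of that proof hold. By (A.4), $\max(\theta/\sqrt t,a/\sqrt k)\ge n^{-\epsilon}\mu_{\rm poly}(t)$ for large $n$. Inequality (A.6) becomes

$$
|\Delta|\le Cn^{-\epsilon}N_S(1+N_T)+1/n .
$$

Put $d_0=n^{\epsilon/2}$, and let $\ell_i$ denote $\ell$ evaluated at observation $i$. By the Hoeffding decomposition, the projection of the centered mixture likelihood ratio onto the permitted statistics is

$$
\mathbb E_{T,S}\sum_{1\le|I|\le d_0}\ \prod_{i\in I}(\ell_i-1).
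$$

Its squared norm is

$$
\sum_{1\le d\le d_0}\binom nd\mathbb E(\Delta/n)^d\le\sum_{1\le d\le d_0}\frac{\mathbb E|\Delta|^d}{d!}.
$$

The overlaps $N_S$ and $N_T$ are independent, and both obey the final bound in (A.7). Using $u^d\le d!\,e^u$ for $u\ge0$, we get $\mathbb E\{N_S(1+N_T)\}^d\le C(d!)^2$. The last sum is therefore at most

$$
C\sum_{d\ge1}\big\{(Cn^{-\epsilon}d_0)^d+(2/n)^d\big\}=o(1).
$$

The Cauchy–Schwarz inequality gives the theorem. ∎
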